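\documentclass[abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{^{(j)}}
\newcommand{\jjj}{^{(j+1)}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Faster Sparse DCT for Non-cancelling Vectors with One-block Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
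\maketitle

\begin{abstract}
We study the deterministic recovery of $\x\in\RR^N$, $N=2^J$, with one-block support of unknown length $m$ from samples of its DCT-II. Under a non-cancellation condition, Bittens and Plonka stated the runtime $\OO(m\log m\log\frac{2N}{m})$. If this condition holds with a known threshold $\eps>0$, we obtain $\OO(m\log(NR))$, where $R=\|\x\|_\infty/\eps$. This is $\OO(m\log N)$ when $R$ is polynomially bounded in $N$, and for no $R$ does our algorithm exceed the earlier bound. It reads $\OO(m\log\frac{2N}{m})$ samples and provably tolerates sample errors proportional to $\eps$. We also determine the exact number of samples that deterministic algorithms need under this condition. It follows that the new runtime has optimal order for polynomially bounded $R$ and $N\ge m^{1+\gamma}$ with fixed $\gamma>0$.

If instead the data are exact and $\x$ is known to have at most $s$ sign changes, we show that $\OO(m+s)$ samples and $\OO((m+s)\log(m+s))$ operations suffice, with no non-cancellation condition.
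\end{abstract}

\noindent\textbf{Keywords.} discrete cosine transform, deterministic sparse fast DCT, sublinear algorithm, sampling complexity\\
\textbf{AMS Subject Classification.} 65T50, 42A38, 65Y20

\section{Introduction}

A vector with short support can be recovered from a small part of its Fourier transform. Given a bound $M$ on the support length, $\OO(M\log M)$ operations suffice for exact data \cite{PW1}. Without such a bound, the known deterministic methods of this type compute periodizations of increasing length and assume that no entries cancel in them. Their runtime is $\OO(m\log m\log\frac Nm)$ for nonnegative vectors with support length $m$ \cite{PW2}, and $\OO(m^2\log N)$ for $m$-sparse vectors \cite{PWCL,PvW}. For supports with several blocks see \cite{BZI}, and for randomized methods for orthogonal polynomial transforms see \cite{GGRRW}.

For the DCT-II, Bittens and Plonka \cite{BP1} treat an unknown support length $m$ under a non-cancellation condition, with runtime $\OO(m\log m\log\frac{2N}m)$ and $\OO(m\log\frac{2N}m)$ samples. In \cite{BP2} they assume a known bound $M\ge m$ and a weaker condition on the two end entries of the block. They then obtain runtime $\OO(M\log M+m\log\frac NM)$ with $\OO(M+m\log\frac NM)$ samples, in real arithmetic. We are not aware of better deterministic bounds for these two problems. The recent $\OO(n(\log n)^{1-10^{-13}})$ algorithm for the exact DFT \cite{OAI} could be substituted for the FFTs in them, which would save a factor of at most $(\log N)^{10^{-13}}$.

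This paper contains three results.

\emph{Runtime.} Assume the non-cancellation condition of \cite{BP1} with a known threshold $\eps\ge0$, and put $R=\|\x\|_\infty/\eps$ and $L=\log\frac{2N}m$. Neither $m$ nor $R$ has to be known. Theorem \ref{thm:main} gives the runtime
\begin{equation}\label{eq:runtime}
 \OO\Big(m\log 2m+mL\log\Big(2+\min\Big\{m,\frac{\log R}{L}\Big\}\Big)\Big).
\end{equation}
For $\eps=0$, i.e., $R=\infty$, this is the bound of \cite{BP1}. It is of smaller order whenever $m,L\to\infty$ and $\log R\le Lm^{o(1)}$, and it is $\OO(m\log N)$ for $R\le N^{\OO(1)}$. For example, if $N=m^2$ and $R$ is polynomially bounded, the runtime drops from $m\log^2m$ to $m\log m$. The theorem also bounds the error for noisy samples, which \cite{BP1} examines experimentally.

\emph{Samples.} Under the same condition, Theorem \ref{thm:lower} gives the least number of exact samples for deterministic recovery, separately for each input. In the worst case it has order $mL$. So the sampling bound of \cite{BP1} cannot be lowered, and \eqref{eq:runtime} has optimal order if $R\le N^{\OO(1)}$ and $N\ge m^{1+\gamma}$ for a fixed $\gamma>0$.

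\emph{Bounds independent of $N$.} For exact data and a known bound $s$ on the number of sign changes, Theorem \ref{thm:signs} needs $\OO(m+s)$ samples and $\OO((m+s)\log(m+s))$ operations. The case $s=0$ removes the factor $L$ from both bounds of \cite{BP1} for vectors of one sign. The case $s=M-1$ removes the term $m\log\frac NM$ and the condition on the end entries from \cite{BP2}, though with complex arithmetic.

The level-by-level recovery and the reflected periodizations are taken from \cite{PW2,BP1,BP2}. The saving in \eqref{eq:runtime} arises as follows. On most levels the block merely moves, and we confirm this by comparing the samples with an approximate prediction. The predictions for many levels are computed together, with at most $\OO(m\log(NR))$ operations in total. For this we combine classical tools: fractional delay filters \cite{LVKL}, their polynomial form \cite{Farrow}, and Taylor expansions as in the nonequispaced FFT of \cite{AD}.

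\subsection{Notation and Problem Statement}

Let $N=2^J$, $J\ge1$. All logarithms are to base $2$. The \emph{support length} $m$ of $\x=(x_l)_{l=0}^{N-1}\ne\mathbf 0$ is the least length of a cyclic interval modulo $N$ that contains $\supp\x$. As in \cite{BP1}, this block may wrap around and may contain zeros. The matrix $\J$ reverses the order of the entries of a vector. We put
\[
 \theta_{l,n}:=\frac{(2l+1)\pi}{2n},\qquad f(k):=\sum_{l=0}^{N-1}x_l\cos(k\theta_{l,N}),\quad k\in\mathbb Z .
\]
Up to known normalization factors, $f(0),\dots,f(N-1)$ are the entries of the DCT-II of $\x$. We call them \emph{samples}. Since $f(-k)=f(k)$, $f(k+2N)=-f(k)$ and $f(N)=0$, any value $f(k)$ costs at most one sample.

For $l\in\mathbb Z$ let $\varphi_j(l)$ be the unique $r\in\{0,\dots,2^j-1\}$ with $l\equiv r$ or $l\equiv-1-r \pmod{2^{j+1}}$. The \emph{reflected periodizations} $\x\jj\in\RR^{2^j}$ are given by
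\[
 x_r\jj:=\sum_{0\le l<N,\ \varphi_j(l)=r}x_l,\qquad j=0,\dots,J,
\]
so that $\x^{(J)}=\x$ and $\x^{(0)}=f(0)$. The \emph{non-cancellation condition} with threshold $\eps\ge0$ is
\begin{equation}\label{eq:nc}\tag{$\mathrm{NC}_\eps$}
 x_l\ne0\quad\Longrightarrow\quad \big|x\jj_{\varphi_j(l)}\big|>\eps\quad\text{for } j=0,\dots,J.
\end{equation}
The ordinary periodizations of $\y=(\x,\J\x)$ used in \cite{BP1} are $\y\jjj=(\x\jj,\J\x\jj)$ and $\y^{(0)}=2\x^{(0)}$. Hence $(\mathrm{NC}_0)$ is condition (1) of \cite{BP1}, and \eqref{eq:nc} is the thresholded form required there for noisy data.

We work in exact arithmetic. Unit cost is charged for reading a sample, for arithmetic operations and comparisons, for elementary functions (including $\arg$), and for word operations on indices (including rounding to an index). Samples may be chosen adaptively. The output is the list of nonzero entries with their positions.

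\subsection{Outline of the Paper}

Section \ref{sec:support} describes the supports of the vectors $\x\jj$. Section \ref{sec:procedures} provides an orthogonal sampling scheme and the method for predicting samples. In Section \ref{sec:dct} we assemble the algorithm, prove \eqref{eq:runtime} and derive the lower bound. Section \ref{sec:signs} contains the bounds that do not depend on $N$.

\section{Support Properties of the Reflected Periodizations}\label{sec:support}

For $j<J$ let $\x\jjj_{(0)}$ and $\x\jjj_{(1)}$ be the two halves of $\x\jjj$. Since $\varphi_j\circ\varphi_{j+1}=\varphi_j$, we have $\x\jj=\x\jjj_{(0)}+\J\x\jjj_{(1)}$. With $\dd\jj:=\x\jjj_{(0)}-\J\x\jjj_{(1)}$ this gives
\begin{equation}\label{eq:lift}
 \x\jjj=\tfrac12\big(\x\jj+\dd\jj,\ \J(\x\jj-\dd\jj)\big).
\end{equation}
In particular, $\x\mapsto(\x^{(0)},\dd^{(0)},\dots,\dd^{(J-1)})$ is a linear bijection. The following identities are contained in \cite{BP2}, Section 2.

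\begin{lem}\label{lem:levels}
For all integers $k$ and all odd integers $q$,
\[
 f\Big(\frac{kN}{2^j}\Big)=\sum_{l=0}^{2^j-1}x_l\jj\cos(k\theta_{l,2^j})\quad(j\le J),\qquad
 f\Big(\frac{qN}{2^{j+1}}\Big)=\sum_{l=0}^{2^j-1}d_l\jj\cos(q\theta_{l,2^{j+1}})\quad(j<J).
\]
\end{lem}
\begin{proof}
The value $\cos(k\theta_{l,2^j})$ is unchanged by $l\mapsto l+2^{j+1}$ and by $l\mapsto-1-l$, which proves the first identity. Apply it with $j+1$ and $k=q$. As $\cos(q\theta_{l,2^{j+1}})$ changes sign under $l\mapsto2^{j+1}-1-l$, the second identity follows.
\end{proof}

We call level $j$ \emph{splitting} if both halves of $\x\jjj$ are nonzero. On any other level, either $\dd\jj=\x\jj$ and $\x\jjj=(\x\jj,\mathbf 0)$, or $\dd\jj=-\x\jj$ and $\x\jjj=(\mathbf 0,\J\x\jj)$.

\begin{lem}\label{lem:support}
Let $\x\neq\mathbf 0$ have support length $m$ and satisfy \eqref{eq:nc}.
\begin{enumerate}
\item[(i)] For all $j$ we have $\supp\x\jj=\varphi_j(\supp\x)$, and the nonzero entries of $\x\jj$ exceed $\eps$ in modulus.
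\item[(ii)] For $j<J$ we have $\supp\dd\jj\subseteq\supp\x\jj$, and $\supp\x\jj$ lies in an ordinary interval of length at most $\min\{m,2^j\}$.
\item[(iii)] For $j<J$ and $\sigma=\pm1$, either $\dd\jj=\sigma\x\jj$ or $\|\dd\jj-\sigma\x\jj\|_2>2\eps$.
\item[(iv)] At most two levels $j$ with $2^j\ge m$ are splitting.
\end{enumerate}
\end{lem}
\begin{proof}
1. Assertion (i) restates \eqref{eq:nc}. It implies $\supp\x\jj=\varphi_j(\supp\x\jjj)$, which gives the inclusion in (ii). Let $I$ be a set of $m$ consecutive integers that covers $\supp\x$ modulo $N$. For $j<J$ the map $\varphi_j$ is $N$-periodic and $|\varphi_j(l)-\varphi_j(l-1)|\le1$. Thus $\varphi_j(I)$ is an interval of length at most $\min\{m,2^j\}$ containing $\supp\x\jj$.

2. We have $\dd\jj-\x\jj=-2\J\x\jjj_{(1)}$ and $\dd\jj+\x\jj=2\x\jjj_{(0)}$. So (iii) follows from (i).

3. Let $j\le J-2$ be splitting. Then there are $l-1,l\in I$ whose images under $\varphi_{j+1}$ lie in different halves, which means that $l$ is an odd multiple of $2^j$. Two such levels $j<j'$ with $2^j\ge m$ would give two distinct multiples of $2^j$ in $I$, which is impossible. Allowing also for $j=J-1$ proves (iv).
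\end{proof}

\section{Iterative Sparse DCT Procedures}\label{sec:procedures}

\subsection{An Orthogonal Sampling Scheme}

On a single equispaced grid of frequencies, a block can be aliased with its mirror image. A second grid cancels this interference exactly.

\begin{lem}\label{lem:orth}
Let $2\le K\le n$ be powers of two and $W\subseteq\{0,\dots,n-1\}$. Assume that $W$ is a cyclic interval modulo $n$ of length at most $K/2$, or that $K=n$ and $W\subseteq\{0,\dots,n/2-1\}$. Then the set $\{l+l'+1:l,l'\in W\}$ contains at most one multiple $\Delta$ of $K$. Put $b:=n/V$, where $V$ is the largest power of two dividing $\Delta$, and $b:=0$ if there is no such $\Delta$. For $\kappa\in\{0,1\}$ let
\[
 q_{p,\beta}:=\kappa+\frac{2np}{K}+\beta b,\qquad 0\le p<K,\quad\beta\in\{0,1\}.
\]
Then the matrix $\A:=K^{-1/2}\big(\cos(q_{p,\beta}\theta_{l,n})\big)_{(p,\beta),\,l\in W}$ has orthonormal columns, and $\A^T$ can be applied with $\OO(K\log K)$ operations. If $W\subseteq\{0,\dots,n/2-1\}$ and $\kappa=1$, all $q_{p,\beta}$ are odd.
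\end{lem}
\begin{proof}
1. If $W$ is an ordinary interval of length at most $K/2$, the sums $l+l'+1$ lie among fewer than $K$ consecutive integers. If it wraps around, they lie in $(0,K)\cup(n-K,n+K)\cup(2n-K,2n)$, so only $\Delta=n$ can occur. In the case $K=n$, $W\subseteq\{0,\dots,n/2-1\}$ they lie in $(0,K)$. In all cases distinct elements of $W$ are incongruent modulo $K$.

Since $\Delta<2n$, the number $b$ is an integer. If $W\subseteq\{0,\dots,n/2-1\}$, then $\Delta<n$ and $b$ is even. As $2n/K$ is even as well, the last assertion follows.

2. For an integer $h$ we have
\[
 \sum_{p,\beta}\e^{i\pi q_{p,\beta}h/n}=\e^{i\pi\kappa h/n}\big(1+\e^{i\pi bh/n}\big)\sum_{p=0}^{K-1}\e^{2\pi iph/K}.
\]
This equals $2K$ for $h=0$. It vanishes if $K\nmid h$, and also for $h=\Delta$, because $b\Delta/n$ is odd. The identity
\[
 2\cos(q\theta_{l,n})\cos(q\theta_{l',n})=\cos\frac{\pi q(l-l')}{n}+\cos\frac{\pi q(l+l'+1)}{n}
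\]
now shows that $\A^T\A$ is the identity matrix. Finally,
$\e^{iq_{p,\beta}\theta_{l,n}}=\e^{i(\kappa+\beta b)\theta_{l,n}}\e^{i\pi p/K}\e^{2\pi ipl/K}$, so two FFTs of length $K$ suffice to apply $\A^T$.
\end{proof}

\subsection{Predicting the Samples of Many Levels}

We use two standard consequences of the FFT.
\begin{enumerate}
\item[(F1)] For $1\le B\le K$, the cyclic convolution of a vector of length $K$ with a filter of at most $B+1$ consecutive taps takes $\OO(K\log2B)$ operations \cite{Stockham}.
\item[(F2)] A polynomial with $D$ coefficients can be evaluated at $D$ consecutive terms of a geometric progression with $\OO(D\log2D)$ operations. The same bound holds for converting it from powers of $z-1$ to powers of $z$ \cite{RSR,ASU}.
\end{enumerate}
For fixed $K$ and $B$ put $\Psi(T):=T\log(2+\min\{K,B/T\})$. The logarithm is at least $1$, and replacing $T$ by $T'\le T$ increases it by at most $\log(T/T')$. Therefore
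\begin{equation}\label{eq:psi}
 \Psi(T')\le\frac{T'}{T}\Big(1+\log\frac{T}{T'}\Big)\Psi(T)\le2\Psi(T),\qquad0<T'\le T.
\end{equation}

\begin{lem}\label{lem:shift}
Let $\cc\in\CC^w$, let $K\ge16w$ be a power of two, and put $g(\xi):=\sum_{r=0}^{w-1}c_r\e^{2\pi ir\xi/K}$. Let $T$ and $B$ be positive integers, where $B=\infty$ is allowed. With $\OO(K\log K+K\Psi(T))$ operations one can compute $h_1,\dots,h_T\in\CC^K$ such that
\[
 \Big(\sum_{p=0}^{K-1}\big|h_t(p)-g(p+2^{-t})\big|^2\Big)^{1/2}\le2^{2-B}\sqrt K\,\|\cc\|_2,\qquad t=1,\dots,T.
\]
\end{lem}
\begin{proof}
1. Put $\psi_r:=2\pi r/K\in[0,\pi/8]$ and $z_r:=\e^{i\psi_r}$, so that $|z_r-1|<\frac12$. For multipliers $a=(a_r)_{r<w}$ define
\[
 G[a]:=\Big(\sum_{r}a_rc_rz_r^p\Big)_{p=0}^{K-1}.
\]
The desired vector for the shift $\tau=2^{-t}$ is $G[\e^{i\tau\psi}]$. By Parseval's identity it suffices to compute $G[a]$ for some $a$ with $\max_r|a_r-\e^{i\tau\psi_r}|\le2^{2-B}$.

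Any $G[a]$ can be computed by one FFT. If $B\ge KT$, then $T$ FFTs give the exact vectors within the stated bound. So let $B<KT$, and compute $G[1]$.

Multiplying $a_r$ by $z_r$ shifts $G[a]$ cyclically by one position. Hence, if $B\le K$ and $P$ is a polynomial of degree at most $B$ given in powers of $z-1$, we obtain $G[P(z)a]$ from $G[a]$ with $\OO(K\log2B)$ operations by (F1) and (F2). Put
\[
 S:=\lceil\sqrt B\,\rceil,\qquad T':=\min\{T,S\},\qquad\lambda:=\log(2+\min\{K,B\}).
\]
Since $B/T'\ge\sqrt B/2$, we have $T'\lambda=\OO(\Psi(T'))$, which is $\OO(\Psi(T))$ by \eqref{eq:psi}.

2. Let $t\le T'$. If $B>K$, we use an FFT. Otherwise we apply to $G[1]$ the filter
\[
 P(z)=\sum_{\nu=0}^{B-1}\binom\tau\nu(z-1)^\nu .
\]
As $|\binom\tau\nu|\le1$, the binomial series gives $|P(z_r)-\e^{i\tau\psi_r}|\le2^{1-B}$. These shifts cost $\OO(KT'\lambda)$ in total. If $T\le S$, we are done.

3. Let $T>S$. If $B\le K$, put $Q_r:=\sum_{\nu=1}^{B}(-1)^{\nu-1}(z_r-1)^\nu/\nu$, and otherwise put $Q_r:=i\psi_r$. In both cases $|Q_r|\le1$ and $|Q_r-i\psi_r|\le2^{-B}$. We compute $G[Q^\nu]$ for $\nu<S$, by repeated filtering in the first case and by FFTs in the second. This costs $\OO(KS\lambda)=\OO(K\Psi(T))$.

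For each $U\in\{S,2S,4S,\dots\}$ with $U<T$ put $D:=\lceil B/U\rceil$, so that $D\le S\le U$. For $U<t\le2U$ and $\tau=2^{-t}$ we take
\begin{equation}\label{eq:taylor}
 h_t:=\sum_{\nu=0}^{D-1}\frac{\tau^\nu}{\nu!}\,G[Q^\nu].
\end{equation}
Its multiplier differs from $\e^{\tau Q_r}$ by at most $2\tau^D\le2^{1-B}$. Moreover $|\e^{\tau Q_r}-\e^{i\tau\psi_r}|\le\tau\e^{\tau}2^{-B}\le2^{-B}$. Thus $h_t$ has the required accuracy.

4. For each coordinate $p$, formula \eqref{eq:taylor} evaluates one polynomial with $D$ coefficients at $U$ consecutive terms of a geometric progression. Applying (F2) to groups of $D$ terms, this takes $\OO(U\log2D)$ operations per coordinate. If $D>K$, we use $U$ FFTs instead of \eqref{eq:taylor}. In either case the range $U<t\le2U$ costs $\OO(K\Psi(U))$. The values of $U$ form a geometric sequence below $T$, so the first inequality in \eqref{eq:psi} gives $\sum_U\Psi(U)=\OO(\Psi(T))$.
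\end{proof}

\section{The Sparse Fast DCT}\label{sec:dct}

\subsection{The Algorithm and Its Complexity}

Let $\tilde f(k)$ denote the given, possibly perturbed, samples. They are extended to all integers $k$ by the symmetries of $f$. At level $j$ the algorithm holds an approximation $\uu$ of $\x\jj$, stored by its support and values.

\begin{alg}\label{alg:dct}
\emph{Input:} $N$, $\eps$ and access to $\tilde f$. Set $\uu:=\tilde f(0)$. For $j=0,\dots,J-1$ do the following.
\begin{enumerate}
\item[1.] \emph{Sampling.} Let $W=\{\alpha,\dots,\alpha+w-1\}$ be the smallest interval containing $\supp\uu$, and let $\cc:=\uu|_W$. Put $n:=2^{j+1}$, $K_w:=2^{\lceil\log16w\rceil}$ and $K:=\min\{n,K_w\}$. Take $q_{p,\beta}$ and $\A$ from Lemma \ref{lem:orth} with $\kappa=1$, and read
$\ff:=K^{-1/2}\big(\tilde f(q_{p,\beta}N/n)\big)_{p,\beta}$.
\item[2.] \emph{Test.} If $K_w\le n$, obtain a prediction $\vv$ with $\|\vv-\A\cc\|_2\le\eps/4$ as described below. If $\|\ff-\vv\|_2\le\eps$, replace $\uu$ by $(\uu,\mathbf 0)$. If instead $\|\ff+\vv\|_2\le\eps$, replace $\uu$ by $(\mathbf 0,\J\uu)$. In these two cases go to the next level.
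\item[3.] \emph{Direct step.} Otherwise let $\tilde\dd$ be $\A^T\ff$ on $W$ and zero elsewhere. Replace $\uu$ by $\frac12(\uu+\tilde\dd,\J(\uu-\tilde\dd))$, and set all entries of modulus at most $\eps/2$ to zero.
\end{enumerate}
\emph{Output:} $\tilde\x:=\uu$.
\end{alg}

It remains to specify the predictions. Since $\theta_{\alpha+r,n}=\theta_{\alpha,n}+\pi r/n$, we have
\begin{equation}\label{eq:predict}
 (\A\cc)_{p,\beta}=K^{-1/2}\re\Big(\e^{iq_{p,\beta}\theta_{\alpha,n}}\,g_\beta\Big(p+\frac K{2n}\Big)\Big),\qquad
 g_\beta(\xi):=\sum_{r=0}^{w-1}c_r\e^{i\pi\beta rb/n}\e^{2\pi ir\xi/K}.
\end{equation}
Here $K/(2n)=2^{-t}$ with $1\le t\le T:=\log\frac{2N}K$.

Suppose that a test succeeds. On the next level $\cc$ is the same or reversed, and $K=K_w$ is the same. The sums $l+l'+1$ are either unchanged or replaced by $2n-(l+l'+1)$. As $K\mid2n$ and $0<\Delta<n$, neither the existence of $\Delta$ nor the number $V$ changes. So the ratio $b/n$ is the same on the next level.

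Consequently only four functions $g_\beta$ occur between two direct steps, namely those for $\beta\in\{0,1\}$ and for $\cc$ and $\J\cc$. When a test follows a direct step, we apply Lemma \ref{lem:shift} to these four functions with
\[
 B:=\lceil\log(32\|\cc\|_2/\eps)\rceil\qquad(B:=\infty\text{ if }\eps=0),
\]
and store the results in a \emph{table}. Level $0$ always uses a direct step, so a table is available at every test. Inserting the tabulated values into \eqref{eq:predict} yields $\vv$ with $\OO(K)$ operations, and
$\|\vv-\A\cc\|_2\le\sqrt2\cdot2^{2-B}\|\cc\|_2\le\eps/4$.

\begin{thm}\label{thm:main}
Let $N=2^J$, and let $\x\in\RR^N\setminus\{\mathbf 0\}$ have unknown support length $m$ and satisfy \eqref{eq:nc} for a given $\eps\ge0$. Assume that $|\tilde f(k)-f(k)|\le\delta\le\eps/6$ for $0\le k<N$. Put $R:=\|\x\|_\infty/\eps\in(1,\infty]$ and $L:=\log\frac{2N}m$. Then Algorithm \ref{alg:dct} returns $\tilde\x$ with
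\[
 \supp\tilde\x=\supp\x,\qquad\|\tilde\x-\x\|_2\le\sqrt2\,\delta .
\]
It reads $\OO(mL)$ samples and has runtime
\[
 \OO(m\log2m+mL\Gamma),\qquad\Gamma:=\log\Big(2+\min\Big\{m,\frac{\log R}L\Big\}\Big).
\]
In particular, the runtime is $\OO(mL\log2m)$ for all $\eps\ge0$, and $\OO(m\log(NR))$ for $\eps>0$.
\end{thm}
\begin{proof}
1. \emph{Correctness.} Put $\eta:=\sqrt2\,\delta\le\eps/4$. We show by induction that $\supp\uu=\supp\x\jj$ and $\|\uu-\x\jj\|_2\le\eta$ at level $j$. This is clear for $j=0$.

Assume it for some $j<J$. Then $\dd\jj$ is supported in $W$ by Lemma \ref{lem:support}(ii). All $q_{p,\beta}$ are odd, so Lemma \ref{lem:levels} gives
\[
 \big\|\ff-\A(\dd\jj|_W)\big\|_2\le K^{-1/2}\sqrt{2K}\,\delta=\eta .
\]
Since $\A$ is an isometry, we obtain in a test, for $\sigma=\pm1$,
\[
 \Big|\,\|\ff-\sigma\vv\|_2-\|\dd\jj-\sigma\x\jj\|_2\Big|\le2\eta+\frac\eps4\le\frac{3\eps}4 .
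\]
By Lemma \ref{lem:support}(iii), $\|\ff-\sigma\vv\|_2\le\eps$ holds if and only if $\dd\jj=\sigma\x\jj$. So a test succeeds exactly on non-splitting levels, and then its update preserves the induction claim.

In a direct step we have $\|\tilde\dd-\dd\jj\|_2\le\eta$. By \eqref{eq:lift} and the parallelogram law, the squared error before thresholding is
\[
 \tfrac12\big(\|\uu-\x\jj\|_2^2+\|\tilde\dd-\dd\jj\|_2^2\big)\le\eta^2 .
\]
Thus zero entries of $\x\jjj$ are computed with modulus at most $\eps/4$, and nonzero entries with modulus greater than $3\eps/4$. Thresholding restores the support and does not increase the error.

2. \emph{Samples.} By Lemma \ref{lem:support}(ii) we have $w\le m$, and hence $K\le\min\{2^{j+1},32m\}$ on level $j$. Summing over $j$ gives $\OO(mL)$ samples. The same bound holds for all operations outside the direct steps and the construction of tables.

3. \emph{Cost of one table.} Let $\eps>0$. From $\|\cc\|_2\le\|\x\|_1+\eps/4\le2mR\eps$ we get $B\le\log R+\log m+7$. With $a:=(\log m+7)/L$ it follows that
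\[
 2+\min\{K,B/L\}\le32\Big(2+\min\Big\{m,\frac{\log R}L\Big\}\Big)(1+a).
\]
As $L\log(1+a)=\OO(\log2m)$, this implies $\Psi(L)=\OO(L\Gamma+\log2m)$. The latter bound also holds for $\eps=0$, because $K\le32m$.

Put $\rho:=\log(32m/K)\ge0$. Then $T\le L+\rho\le L(1+\rho)$, so \eqref{eq:psi} and the definition of $\Psi$ give $\Psi(T)\le2\Psi(L(1+\rho))\le2(1+\rho)\Psi(L)$. Further, $K(1+\rho)=\OO(\sqrt{mK})$. By Lemma \ref{lem:shift}, a table with parameter $K$ therefore costs
\begin{equation}\label{eq:onetable}
 \OO\big(\sqrt{mK}\,(\log2m+L\Gamma)\big).
\end{equation}
A direct step costs $\OO(K\log K)$, which also satisfies \eqref{eq:onetable}.

4. \emph{Total cost.} A direct step occurs on level $j$ only if $2^{j+1}<K_w\le32m$ or if the level is splitting. By Lemma \ref{lem:support}(iv), all but at most two direct steps have $2^j<16m$. Each direct step is followed by at most one table, and both have $K\le\min\{2^{j+2},32m\}$. Since
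\[
 \sum_{j:\,2^j<16m}\sqrt{m2^{j+2}}+2\sqrt{32m^2}=\OO(m),
\]
summing \eqref{eq:onetable} proves the runtime bound. The two special forms follow from $\Gamma\le\log(2+m)$ and from $L\Gamma=\OO(L+\log R)$.
\end{proof}

\begin{rem}
The test cannot be skipped when the block contains zeros. For $N=32$ let $x_1=x_9=1$ and $x_l=0$ otherwise. The periodization of $(\x,\J\x)$ of length $8$ is $(0,2,0,0,0,0,2,0)$. The algorithm in the March 2018 arXiv version of \cite{BP1} classifies this as two blocks of length one and afterwards only moves them, so it misses the later splitting. The proof above does not use that algorithm.
\end{rem}

\subsection{The Necessary Number of Samples}

Put $m_j:=|\supp\x\jj|$. That $m_j$ samples suffice on level $j$ is known, see \cite{PWCL} for the DFT and \cite{BP2}, Section 3, for the cosine matrices involved. We show that they are also necessary.

\begin{thm}\label{thm:lower}
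Let $\eps\ge0$ and let the samples be exact.
\begin{enumerate}
\item[(i)] A deterministic algorithm that recovers all nonzero vectors satisfying \eqref{eq:nc} reads at least $1+\sum_{j=0}^{J-1}m_j$ samples on every such vector $\x$. There is an algorithm that always reads exactly this number. For $m$ a power of two, its maximum over the vectors of support length $m$ is $m\log\frac{2N}m$.
\item[(ii)] Suppose that the algorithm only has to recover those vectors satisfying \eqref{eq:nc} whose support length is less than $N$. Then for each $m<N$ it reads at least $m\max\{1,\log\frac Nm-1\}$ samples on every vector with $x_0,\dots,x_{m-1}>\eps$ and all other entries zero.
\end{enumerate}
\end{thm}
\begin{proof}
1. Let $\Omega\subseteq\{0,\dots,N-1\}$ be the set of indices read on input $\x$, and let $\Omega_j$ consist of the odd multiples of $N/2^{j+1}$ in $\Omega$. The sets $\Omega_0,\dots,\Omega_{J-1}$ partition $\Omega\setminus\{0\}$.

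Suppose that $|\Omega_j|<m_j$ for some $j$. Then there is a nonzero $\mathbf a\in\RR^{2^j}$ with $\supp\mathbf a\subseteq\supp\x\jj$ and
\[
 \sum_la_l\cos(q\theta_{l,2^{j+1}})=0\qquad\text{whenever } qN/2^{j+1}\in\Omega_j .
\]
Let $\z\in\RR^N$ be the vector with $\z^{(0)}=0$ whose difference vector is $\mathbf a$ on level $j$ and zero on all other levels. By Lemma \ref{lem:levels}, all samples of $\z$ with index in $\Omega$ vanish. By \eqref{eq:lift},
\[
 \z^{(i)}=\mathbf 0\quad(i\le j),\qquad z^{(i)}_{\varphi_i(l)}=2^{J-i}z_l\quad(i>j),\qquad z_l\ne0\iff a_{\varphi_j(l)}\ne0 .
\]
Put $\x':=\x+\lambda\z$. We choose $\lambda>0$ so large that, for all $i$, the entries of $\x'^{(i)}$ on $\supp\z^{(i)}$ exceed $\eps$ in modulus.

2. We check \eqref{eq:nc} for $\x'$. Let $x'_l\ne0$. Then $x_l\ne0$ or $z_l\ne0$, and in both cases $\varphi_j(l)\in\varphi_j(\supp\x)$. For $i\le j$ this gives $\varphi_i(l)\in\varphi_i(\supp\x)$, and the condition holds because $\x'^{(i)}=\x^{(i)}$. For $i>j$ and $z_l\ne0$ it holds by the choice of $\lambda$. For $i>j$ and $z_l=0$ we have $x_l\ne0$, and the entries of $\x'^{(i)}$ and $\x^{(i)}$ at $\varphi_i(l)$ agree.

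Thus $\x'\ne\x$ is admissible and gives the same answers to all queries, a contradiction. Hence $|\Omega_j|\ge m_j$. If $0\notin\Omega$, we get the same contradiction by adding to $\x$ a large multiple of $(1,\dots,1)$, whose difference vectors all vanish. This proves the lower bound in (i).

3. Conversely, read $f(0)$, and on level $j$ read $f(qN/2^{j+1})$ for $q=1,3,\dots,2m_j-1$. The quotient $\cos((2k+1)\theta)/\cos\theta$ is a polynomial of degree $k$ in $\cos^2\theta$, and the angles $\theta_{l,2^{j+1}}$, $l<2^j$, are distinct points of $(0,\pi/2)$. So these samples determine $\dd\jj$ on $\supp\x\jj$, and hence $\x\jjj$.

We always have $m_j\le\min\{m,2^j\}$, with equality for the vectors in (ii). If $m$ is a power of two, then $1+\sum_{j<J}\min\{m,2^j\}=m+m\log\frac Nm$.

4. Let $\x$ be as in (ii) and $m<2^j<N$. Then $\x\jj$ has a zero entry, and so has the vector $\x'$ from step 1. Thus $\x'$ has support length less than $N$, and $|\Omega_j|\ge m$ still follows. There are at least $\log\frac Nm-1$ such levels. Finally, if $|\Omega|<m$, a small perturbation of $x_0,\dots,x_{m-1}$ leaves all samples read unchanged and keeps these entries above $\eps$.
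\end{proof}

For $\eps>0$ the vectors in (ii) include some with $R=2$. If $N\ge m^{1+\gamma}$ for a fixed $\gamma>0$, then $L$ has order $\log N$. In this range the runtime $\OO(m\log N)$ for polynomially bounded $R$ is therefore optimal among deterministic algorithms that, like ours, are given only $\eps$ and are correct under \eqref{eq:nc}.

\section{Vectors with Few Sign Changes or Without Gaps}\label{sec:signs}

Other prior information on $\x$ allows us to remove the dependence on $N$. In this section the samples are exact. We start with a known bound on the support length. As in \cite{PW1,LWC}, a position is read off from shifted, aliased samples. Here a two-term Prony step is needed to separate the block from its mirror image.

\begin{lem}\label{lem:bounded}
Let $M\le N/4$ be a power of two. With $\OO(M)$ samples and $\OO(M\log2M)$ operations one can compute a vector $\x'$, supported in a cyclic interval of length less than $2M$, such that $\x'=\x$ whenever $\x\ne\mathbf 0$ has support length at most $M$.
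\end{lem}
\begin{proof}
Write $\theta_l:=\theta_{l,N}$. Four FFTs give, for $\kappa=0,\dots,3$ and $0\le a<M$, the numbers
\[
 H_\kappa(a):=\frac2M\sum_{p=0}^{M-1}f\Big(\kappa+\frac{2Np}M\Big)\e^{-i\pi p(2a+1)/M}
 =\sum_{l\equiv a}x_l\e^{i\kappa\theta_l}+\sum_{l\equiv-1-a}x_l\e^{-i\kappa\theta_l},
\]
where the congruences are modulo $M$. Let $\x\neq\mathbf 0$ have support length at most $M$. Then each of the last two sums has at most one nonzero term. The nodes $\e^{i\theta_l}$ and $\e^{-i\theta_{l'}}$ lie in opposite open half-planes and are thus distinct. Hence $(H_0(a),H_1(a))\ne(0,0)$ if and only if some term is present.

Fix such an $a$. Two terms are present if and only if $H_0H_2-H_1^2\ne0$. In that case their nodes are the roots of
\[
 (H_0H_2-H_1^2)\zeta^2-(H_0H_3-H_1H_2)\zeta+(H_1H_3-H_2^2).
\]
Otherwise the only node is $H_1/H_0$. Any node $\zeta$ yields an index $l_0=N|\arg\zeta|/\pi-\frac12$ in $\supp\x$.

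The support lies in the cyclic interval $W$ of length $2M-1$ centered at $l_0$. Lemma \ref{lem:orth} with $n=N$, $K=4M$ and $\kappa=0$ gives $\x|_W=K^{-1/2}\A^T(f(q_{p,\beta}))_{p,\beta}$. If for some other input a step is undefined or $l_0$ is not a valid index, we return $\x'=\mathbf 0$.
\end{proof}

Sign changes are counted in the sequence $x_0,\dots,x_{N-1}$ after deleting zeros. To certify a candidate we use the classical argument that vanishing low moments force many sign changes. See \cite{dCG,Mao} for related uses in sparse recovery.

\begin{thm}\label{thm:signs}
Let $N=2^J$, let $\x\in\RR^N\setminus\{\mathbf 0\}$ have unknown support length $m$, and let the samples be exact.
\begin{enumerate}
\item[(i)] If $\x$ has at most $s$ sign changes and $s$ is known, then $\x$ can be recovered deterministically with $\OO(m+s)$ samples and $\OO((m+s)\log(2m+2s))$ operations.
\item[(ii)] If $\x$ is known to satisfy $(\mathrm{NC}_0)$ and to have no zero inside its block, then $\x$ can be recovered deterministically with $\OO(m)$ samples and $\OO(m\log2m)$ operations.
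\end{enumerate}
\end{thm}
\begin{proof}
1. For (i), let $M$ run through the powers of two greater than $s$. If $4M>N$, apply a full inverse DCT and stop. Otherwise compute $\x'$ by Lemma \ref{lem:bounded}, and accept it if its values $f(k)$ agree with those of $\x$ for $0\le k<5M$. The support of $\x'$ lies in at most two ordinary intervals of total length less than $2M$. By (F2), the comparison therefore takes $\OO(M\log2M)$ operations.

The procedure stops at the latest when $M\ge m$. Hence $M\le2(m+s)$ throughout, and summing over $M$ gives the stated bounds.

2. Suppose that $\x'$ is accepted and $\z:=\x-\x'\ne\mathbf 0$. Altering one entry of a vector creates at most two additional sign changes, so $\z$ has fewer than $s+4M<5M$ of them. The points $\cos\theta_{l,N}$ decrease strictly with $l$. Placing one root at each sign change, we find a polynomial $P$ of degree less than $5M$ with $z_lP(\cos\theta_{l,N})>0$ for all $l\in\supp\z$. But $P(\cos\theta)$ is a linear combination of $\cos(k\theta)$, $0\le k<5M$. Acceptance thus implies $\sum_lz_lP(\cos\theta_{l,N})=0$, a contradiction.

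3. For (ii), compute $\x\jj$ for $j=0,1,\dots$ by inverse DCTs of length $2^j$, using Lemma \ref{lem:levels}. Stop when $j=J$ or when $\x\jj$ has a zero entry. Since $m_j\le m$, the final $j$ satisfies $2^j\le2m$. If $j=J$, we have found $\x$.

Otherwise $\supp\x\jj=\varphi_j(I)$ for a set $I$ of $m$ consecutive integers. Any $2^{j+1}$ consecutive integers are mapped onto $\{0,\dots,2^j-1\}$, so the zero entry shows that $m<2^{j+1}$. We apply Lemma \ref{lem:bounded} with $M=2^{j+1}\le4m$, or a full inverse DCT if $4M>N$.
\end{proof}

\begin{rem}
For $s<N$ the number of samples in (i) has optimal order. Let $\x$ consist of $m$ consecutive positive entries, and let $\Omega$ be the set of indices read. A small perturbation inside the block shows that $|\Omega|\ge m$. There is also a nonzero $\z$, supported on $|\Omega|+1$ consecutive indices, whose samples vanish on $\Omega$. Adding a multiple of $\z$ to $\x$ gives at most $|\Omega|+2$ sign changes. Hence $|\Omega|\ge s-1$.
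\end{rem}

\begin{rem}
The error bound in Theorem \ref{thm:main} concerns errors in the samples. We have not analyzed rounding errors, which the filters in Lemma \ref{lem:shift} can amplify, and we report no numerical experiments. Theorem \ref{thm:signs} makes no claim for noisy data. Whether runtime $\OO(m\log N)$ is possible under $(\mathrm{NC}_0)$ alone, with no threshold, remains open.
\end{rem}

\end{document}
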